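# How Widely Must Kantian Agents Share Their Randomness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate's Kantian program equilibria solve Hofstadter's Platonia Dilemma: exactly one of $n$ agents claims a prize, each with probability $1/n$. His protocol shows every random number to every agent. We ask how small the *audience* of each number can be, when the numbers are independent, nothing is relayed, and agents may use their IDs freely. The answer lies between $\Omega(n/\log n)$ and $O(n\log\log n/\log n)$. More generally, suppose that each action must be taken by a prescribed number of agents, all agents having the same distribution over actions. The same bounds then hold with $n$ replaced by the inverse frequency of the rarest action. For approximate play in a linear market entry game the threshold has order exactly $n/\log n$. Below it, agents who enter with equal probabilities do asymptotically no better than with private coins. Above it, they obtain almost the optimal welfare.

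## 1 Introduction

A Kantian agent chooses the course of action that would be best if everyone adopted it [10]. Sometimes, however, the best outcome requires identical agents to do different things. In the Platonia Dilemma [5], each of $n$ agents may submit its name, and a prize of value 1 is paid only to a sole submitter. The best common mixed strategy submits with probability $1/n$, and wastes the prize with probability about $1-1/e$.

Istrate [6] removed this waste with *Kantian program equilibria*, in which agents run a common program with correlated randomness. In his protocol Choose-Winner, every agent announces a random element of $\mathbb Z_n$, and the agent whose ID equals the sum submits.

These two solutions are extremes: a random number is seen either by one agent or by all. We study the range between them, calling the set of agents who see a random number its *audience*.

1. *Does an exact solution of the Platonia Dilemma need an audience containing a constant fraction of the agents?* No. Audiences of size $O(n\log\log n/\log n)$ produce exactly the distribution of Choose-Winner, and size $\Omega(n/\log n)$ is necessary.

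2. *What happens in other symmetric games?* Suppose the agents must always play a permutation of a given non-diagonal profile, and must all have the same distribution over actions. If the rarest action in the profile has frequency $1/r$, the required audience size lies between $\Omega(r/\log r)$ and $O(r\log\log r/\log r)$, whatever the numbers of agents and actions.

3. *When does sharing begin to pay?* We consider a variant of the Platonia Dilemma in which each competitor costs an entrant one unit, and require agents to enter with equal probabilities. The optimal welfare tends to $1/4$, as with private coins, for audiences of size $o(n/\log n)$. It tends to $1$ for size $\omega(n/\log n)$.

**Thus every symmetric game has an exactly fair and exactly optimal protocol in which each random number is seen by a vanishing fraction of the agents.**

Two limitations should be stated at once. A factor $\log\log r$ separates our bounds for exact protocols. Also, [6] allows programs to use IDs only in a symmetric way. Our lower bounds do not need this restriction, and our exact protocols do not satisfy it.

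Sections 2 and 3 discuss earlier work and define the model. Section 4 proves the lower bound (Theorem 1), Section 5 the threshold (Theorem 2), and Section 6 the exact upper bound (Theorem 3).

## 2 Related Work

Kantian optimization is developed by Roemer [10], and program equilibria by Tennenholtz [14]. Our model of randomness is that of the *dicey games* of Brice, Henzinger and Thejaswini [2], who study the form of optimal strategies and the complexity of computing them. Peretz and Kraizberg [9] study agreement between neighbors using local sources.

The same model appears in causal inference. A fair bit common to all agents requires a source seen by all [13], which makes the answer to Question 1 somewhat unexpected. Wolfe, Spekkens and Fritz [15] show, in our terms, that three agents cannot solve the Platonia Dilemma with audiences of size two. Work on sampling strings of fixed weight [3, 8] mainly bounds the number of sources read by one output. We leave that number unrestricted.

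The closest earlier bound that we know is implicit in Savický and Sgall [11]. They construct DNF tautologies with $2^k$ terms of length $k$, in which each variable occurs $O(2^k/k^{0.26})$ times. Giving each term to one agent solves the Platonia Dilemma for $n=2^k$ with audiences of size $O(n/(\log n)^{0.26})$. We raise the exponent to the optimal value $1-o(1)$ and treat all $n$ and all symmetric games.

We borrow two tools. The entropy estimate in Lemma 1 is the form of Shearer's inequality used by Gavinsky, Lovett, Saks and Srinivasan [4]. The random graph of Section 5, its symmetries, and the search of Section 6.1 are due to Benjamini, Schramm and Wilson [1]. They also bound the expected cost of that search, in order to evaluate a Boolean function while rarely reading any given bit. Their search starts from a random seed, which in our setting everyone would have to see. We remove this need by reading the seed off the result of the search.

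## 3 Preliminaries

We write $\log$ for the logarithm in base 2. The *type* of an action profile is the vector $\nu=(n_1,\dots,n_m)$ counting the agents who take each action, with unused actions omitted. In a *symmetric* game an agent's payoff is a function, the same for all agents, of its own action and the type. *Welfare* is the sum of the payoffs. A *mixed Kantian equilibrium* is a mixed strategy that maximizes expected payoff when everyone plays it independently.

**Definition 1.** A *protocol* consists of finitely many independent finite-valued random variables, called *dice*, an *audience* of agents who see each die, and a common program. The program determines an agent's action from its ID and the dice it sees. The *audience size* of the protocol is the size of its largest audience. The protocol is *balanced* if all agents have the same distribution over actions.

One may imagine that each die is rolled by a member of its audience and sent to the other members, in a single round.

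**Definition 2.** A protocol *realizes* a type $\nu$ if it is balanced and always produces a profile of type $\nu$. For $m\ge2$, let $t(\nu)$ be the least audience size of such a protocol, and let $r(\nu)=n/\min_a n_a\ge2$.

In such a protocol each agent plays $a$ with probability $n_a/n$. Suppose that $\nu$ maximizes welfare in a symmetric game. Then every outcome is Pareto optimal, every agent expects exactly $1/n$ of the maximum welfare, and no distribution Pareto dominates this one. These are the conditions for a Kantian program equilibrium [6, Definition 5], with unrestricted use of IDs. If $m=1$, no dice are needed.

**Example 1.** A protocol gives every agent payoff $1/n$ in the Platonia Dilemma if and only if it realizes $(1,n-1)$. Choose-Winner does so with audience size $n$. In contrast, $(n/2,n/2)$ is realized with audience size 2: split the agents into pairs, and let each pair toss a coin.

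## 4 Limitations of Small Audiences

Small audiences limit how well agents can avoid one another.

**Lemma 1.** *Suppose that audiences have size at most $t$, and that every agent takes a certain action with probability $p>0$. The number $W$ of agents taking it satisfies*
$$\mathbb E[W(W-1)]\ \ge\ np^2\bigl(n-1-2(t-1)\ln(1/p)\bigr).$$

*Proof.* Let $A_i$ be the event that agent $i$ takes the action, and let $\mu_i$ be the law of the dice given $A_i$. For a set $O$ of dice, let $K_i(O)$ be the relative entropy, in nats, of the $\mu_i$-law of $O$ with respect to its original law.

Fix $i$ and order the dice. Let $\kappa_e$ be the $\mu_i$-expected relative entropy of the law of die $e$ given all earlier dice, with respect to its original law. By the chain rule $\sum_e\kappa_e=\ln(1/p)$. Moreover $\kappa_e=0$ if $i$ does not see $e$. By convexity, conditioning on fewer earlier dice cannot increase these terms. A second use of the chain rule therefore gives $K_i(O)\le\sum_{e\in O}\kappa_e$.

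Let $O_{ij}$ be the set of dice seen by both $i$ and $j$. Each die lies in $O_{ij}$ for at most $t-1$ agents $j\neq i$, so
$$\sum_{j\ne i}K_i(O_{ij})\le(t-1)\ln(1/p).\tag{1}$$

Put $\varphi(x)=x\ln x-x+1$. We claim that for $x,y\ge0$,
$$(x-1)(y-1)+\varphi(x)+\varphi(y)\ge0.\tag{2}$$
The left side is minimized at $x=e^{1-y}$, where it equals $\psi(y)=\varphi(y)+2-y-e^{1-y}$. Since $\psi(1)=\psi'(1)=0$ and $\psi''(y)=1/y-e^{1-y}\ge0$, the claim follows.

For $i\ne j$, let $g=\Pr[A_i\mid O_{ij}]/p$ and $g'=\Pr[A_j\mid O_{ij}]/p$. Both have mean 1, and $\mathbb E\varphi(g)=K_i(O_{ij})$ and $\mathbb E\varphi(g')=K_j(O_{ij})$. The events $A_i,A_j$ are independent given the dice in $O_{ij}$. Hence (2) yields
$$\Pr[A_i\cap A_j]=p^2\,\mathbb E[gg']\ge p^2\bigl(1-K_i(O_{ij})-K_j(O_{ij})\bigr).$$
Sum over ordered pairs and apply (1). ∎

**Theorem 1.** *Every type $\nu$ with $m\ge2$ and $r=r(\nu)$ satisfies*
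$$t(\nu)\ge1+\frac{r-1}{2\ln r}.$$

*Proof.* Apply Lemma 1 to the rarest action, for which $p=1/r$ and $W=np$ always. Dividing by $np$ gives $np-1\ge np-p-2p(t-1)\ln r$, which rearranges to the claim. ∎

## 5 A Threshold for Improving on Mixed Kantian Equilibria

The following is a market entry game in the sense of Selten and Güth [12].

**Definition 3.** In the *linear entry game* an agent who stays out receives 0. If $W$ agents enter, each of them receives $2-W$.

As in the Platonia Dilemma, welfare is at most 1, with equality exactly when $W=1$. If agents enter independently with probability $\lambda/n$, the expected welfare is $\lambda-\lambda^2(1-1/n)$. The mixed Kantian equilibrium thus has welfare $n/(4n-4)$, which tends to $1/4$.

**Theorem 2.**

*(a) Suppose $\gamma=2t\ln(4n)/n<1$. Every balanced protocol of audience size at most $t$ has expected welfare at most $1/(4(1-\gamma))$ in the linear entry game.*

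*(b) Let $n$ be sufficiently large, and let $c\geq1$ and $cn/\log n\le t\le n$. There is a balanced protocol of audience size at most $t$ that gives every agent expected payoff at least*
$$\frac{1-2e^{-c/48}-n^{-1/2}}{n},$$
*both in the linear entry game and in the Platonia Dilemma.*

### 5.1 Loops

Fix integers $1\le d<L$ and put $w=2^d$. The graph of [1] has vertices $(j,v)$, where $j\in\mathbb Z_L$ is the *layer* and $v\in\{0,1\}^d$. Each vertex carries an independent fair bit $X(j,v)$ and has one outgoing arrow,
$$(j,\ v_1\dots v_d)\longrightarrow(j+1,\ v_2\dots v_d\,X(j,v)).$$

For a cyclic string $x\in\{0,1\}^{\mathbb Z_L}$, write $x[j]=x_{j-d}\dots x_{j-1}$. Call $x$ a *loop* if $X(j,x[j])=x_j$ for every $j$. This has probability $2^{-L}$. Loops correspond bijectively to closed walks of length $L$ starting in any given layer.

The law of the graph is invariant under rotations of the layers. It is also invariant under the *translations* $(j,v)\mapsto(j,v\oplus z[j])$, for $z\in\{0,1\}^{\mathbb Z_L}$, which amount to replacing $X(j,v)$ by $X(j,v\oplus z[j])\oplus z_j$. Translations act transitively on each layer.

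**Lemma 2.** *Given that $x$ is a loop, the expected number of other loops is at most $2e^{-L/(4w)}$.*

*Proof.* Let $y\ne x$. If $x\oplus y$ contains the pattern $0^d1$ cyclically, then $x$ and $y$ demand different values of the same bit, so $y$ is not a loop. Otherwise $x\oplus y$, being nonzero, has no $d$ consecutive zeros. Then $x$ and $y$ involve disjoint bits, and $y$ is a loop with conditional probability $2^{-L}$.

The expectation is therefore at most the probability that a uniform string avoids $0^d1$. In a block of $2d$ symbols the pattern can start in $d$ places, and these occurrences exclude one another. So the block contains it with probability $d/(2w)$. Using disjoint blocks, we get the bound
$$\Bigl(1-\frac d{2w}\Bigr)^{\lfloor L/(2d)\rfloor}\le e^{d/(2w)}e^{-L/(4w)}\le2e^{-L/(4w)}.\qquad∎$$

### 5.2 Proof of Theorem 2

(a) Welfare equals $W-W(W-1)$. Let $p$ be the probability of entering, and put $\lambda=np$. If $\lambda\le1/4$ we are done. Otherwise $\ln(1/p)\le\ln(4n)$, and Lemma 1 bounds the expected welfare by $\lambda-(1-\gamma)\lambda^2\le1/(4(1-\gamma))$.

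(b) Let $L=\lfloor\frac12\log n\rfloor$ and $M=\lceil n/2^L\rceil$. Let $w=2^d$ be the least power of two with $w\ge2n/t$. Then $2\le w<4(\log n)/c$. For large $n$ we have $d<L$ and $L\ge\frac13\log n$, so $L/(4w)\ge c/48$.

Give the agents distinct IDs $(x,a)\in\{0,1\}^{\mathbb Z_L}\times\mathbb Z_M$. The dice are the bits $X(j,v)$, together with a uniform $Y(x)\in\mathbb Z_M$ for each $x$. All agents run the following program.

> **Algorithm Close-the-Loop$(x,a)$**
>
> Read $Y(x)$, and read $X(j,x[j])$ for every $j\in\mathbb Z_L$.
>
> **If** $x$ is a loop and $Y(x)=a$ **then** enter, **else** stay out.

Every audience has size at most $2^{L-d}M\le2n/w\le t$. Every agent enters with the same probability $p=1/(2^LM)$, and $(1-n^{-1/2})/n\le p\le1/n$.

Each loop supplies at most one entrant. By Lemma 2, an entrant therefore expects at most $2e^{-c/48}$ competitors. In both games an entrant's payoff is at least 1 minus its number of competitors. So each agent expects at least $p(1-2e^{-c/48})$, which implies the claim. ∎

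When $n$ is a power of two, all IDs are used. The translations, combined with cyclic shifts of $\mathbb Z_M$, are then symmetries of the protocol that act transitively on the agents.

## 6 Exact Protocols for All Symmetric Games

Close-the-Loop occasionally fails, whereas a Kantian program equilibrium must be supported on Pareto optimal profiles. We now remove all failures.

**Theorem 3.** *There is an absolute constant $C$ such that every type $\nu$ with $m\ge2$ and $r=r(\nu)$ satisfies*
$$t(\nu)\le C\,\frac{r\log\log(2r)}{\log r}.$$
*In particular, every symmetric $n$-player game has a protocol of audience size $O(n\log\log n/\log n)$ that always maximizes welfare and gives all agents the same expected payoff.*

We first construct disjoint events that cover most of the probability space and rarely involve any given die. We then use them to deal distinct cards to the agents. Finally, we reduce arbitrary types to dealing.

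### 6.1 Disjoint subcubes

In the graph of Section 5.1, start a walk at each of the $w$ vertices of layer $s$. Let $R_h\subseteq\{0,1\}^d$ be the set of their positions after $h$ steps. The *search from $s$* reads the bits $X(s+h,v)$ for $0\le h<L$ and $v\in R_h$. We need a tail bound on its cost, for which we use the following form of the coalescence estimate in [1].

**Lemma 3.** *For $1\le h\le L$, we have $\mathbb E|R_h|\le1+4w/h$.*

*Proof.* Take $s=0$. By translation invariance, every string lies in $R_h$ with the same probability $p_h$. Fix $h<L$ and $v\in\{0,1\}^{d-1}$. For $b\in\{0,1\}$ let $E_b$ be the event $bv\in R_h$, and let $q=\Pr[E_0\cap E_1]$. The possible predecessors of $v0$ are $0v$ and $1v$, so
$$p_{h+1}=\tfrac12(2p_h-2q)+\tfrac34q=p_h-q/4.$$

We claim that $q\ge p_h^2-p_h/w$. A walk that reaches $bv$ had the symbol $b$ in position $i+1$ exactly $i$ steps earlier, for $i<d$. Thus, in the $d-1$ layers preceding layer $h$, the events $E_0$ and $E_1$ involve disjoint bits. If $h<d$ they are independent, and the claim holds.

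If $h\ge d$, condition on the bits in the layers before $h-d$. These determine $R_{h-d}$. Let $U_b$ be the set of $z\in R_{h-d}$ such that the walk from $(h-d+1,\ z_2\dots z_db)$ reaches $(h,bv)$. Conditionally, $U_0$ and $U_1$ are independent copies of a random set $U$, which contains each $z\in R_{h-d}$ with probability $2/w$. They are also independent of the bits in layer $h-d$.

The event $E_b$ occurs exactly when $X(h-d,z)=b$ for some $z\in U_b$. So each $E_b$ has conditional probability $f=\mathbb E[1-2^{-|U|}]$, and the conditional probability that neither occurs is
$$\mathbb E\bigl[2^{-|U_0|-|U_1|};\ U_0\cap U_1=\emptyset\bigr].$$
By a union bound over $z\in U_0\cap U_1$, the conditional covariance of $E_0$ and $E_1$ is at least
$$-\sum_z\bigl(\mathbb E[2^{-|U|};\,z\in U]\bigr)^2\ \ge\ -\frac1w\,\mathbb E\bigl[|U|2^{-|U|}\bigr]\ \ge\ -\frac fw.$$
Here we used $\mathbb E[2^{-|U|};z\in U]\le1/w$ and $|U|+1\le2^{|U|}$. Removing the conditioning gives $q\ge\mathbb Ef^2-p_h/w\ge p_h^2-p_h/w$, as claimed.

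It follows that $\beta_h=wp_h-1\ge0$ satisfies $\beta_{h+1}\le\beta_h-\beta_h^2/(4w)$. As long as $\beta_{h+1}>0$, this gives $1/\beta_{h+1}\ge1/\beta_h+1/(4w)$. Hence $\beta_h\le4w/h$. ∎

A *subcube* of $\{0,1\}^N$ is obtained by fixing the values of some coordinates. Measure refers to the uniform distribution.

**Lemma 4.** *Let $w=2^d\ge2$ and $k=512wd$. For some $N$ there is a family $\mathcal F$ of pairwise disjoint subcubes of $\{0,1\}^N$ such that:*

1. *each subcube fixes between 1 and $k$ coordinates;*
2. *their total measure is at least $1-1/w$;*
3. *those fixing any given coordinate have total measure at most $3/w$.*

*Proof.* Let $L$ be the power of two in $[64wd,128wd)$. Call a search *good* if it reads at most $3L$ bits and $|R_L|=1$.

*A search is good with probability at least $1-1/w$.* Divide it into rounds, for as long as the current set $R$ has more than one element. If $K$ is the power of two with $K<|R|\le2K$, the next round lasts $8w/K$ steps. It *succeeds* if it ends with $|R|\le K$.

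A round reads at most $16w$ bits and lasts at most $8w$ steps. The first $8d$ rounds therefore fit within $L$ steps, and each uses fresh layers. Apply Lemma 3 to all walks from the layer where a round starts, and Markov's inequality to the number of their positions minus one. This shows that the round succeeds with probability at least $1/2$, whatever the past.

At most $d$ successes are needed to reach $|R|=1$. By Hoeffding's inequality, $8d$ rounds are insufficient with probability at most
$$\Pr[\mathrm{Bin}(8d,1/2)<d]\le e^{-9d/4}\le1/w.$$
If they suffice, the whole search reads at most $128wd+L\le3L$ bits and is good.

*The subcubes.* If the search from $s$ is good, the $L$-step map from layer $s$ to itself is constant. There is then exactly one loop, and the search has read all its bits.

For each $v\in\{0,1\}^d$, add an independent uniform $S(v)\in\mathbb Z_L$, written as $\log L$ bits. The *record* of a search lists the bits it read and their values. For each $s$ and each record of a good search from $s$, with loop $x$, put in $\mathcal F$ the subcube
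$$\{X\text{ agrees with the record, and }S(x[0])=s\}.$$
It fixes at most $3L+\log L\le k$ coordinates. A point of this subcube has a unique loop, so the point determines $x$, then $s$, and then the record. The subcubes are thus disjoint.

Given any $X$ with a unique loop $x$, the value $S(x[0])$ is uniform. The total measure is therefore
$$\frac1L\sum_s\Pr[\text{the search from $s$ is good}]\ge1-\frac1w.$$
Likewise, the subcubes fixing $X(j,v)$ have total measure
$$\frac1L\sum_s\Pr[\text{the search from $s$ is good and reads }X(j,v)].$$
These $wL$ quantities are equal by symmetry and sum to at most $3L$, so each is at most $3/w$. Finally, the subcubes fixing $S(v)$ lie in the event that some loop has $x[0]=v$. This event has probability at most $2^{L-d}2^{-L}=1/w$. ∎

### 6.2 Dealing cards

A *deal* for $u$ agents is a protocol realizing the type $(1,\dots,1)$. It always gives the agents $u$ distinct cards, and each agent's card is uniformly distributed.

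**Lemma 5.** *Let $w$ and $k$ be as in Lemma 4, and let $G=2^{2k}$. For every $u\ge G$ there is a deal for $u$ agents with audience size at most $4u/w+G$.*

*Proof.* We first give a deal for $G$ agents with audience size at most $4G/w$. Identify the cards with $\mathbb F_2^{2k}$.

Choose a linear map $\Phi:\mathbb F_2^{2k}\to\mathbb F_2^N$ such that, for each $F\in\mathcal F$, the composition of $\Phi$ with the projection onto the coordinates fixed by $F$ is surjective. Such a map exists. Indeed, a random $\Phi$ fails for a given $F$ with probability at most $(2^k-1)2^{-2k}$, by a union bound over nonzero linear combinations of those coordinates. And $|\mathcal F|\le2^k$, by disjointness.

Take as dice the coordinates of a uniform $\omega\in\mathbb F_2^N$. To each $F\in\mathcal F$, of measure $\mu(F)$, assign a team of $G\mu(F)$ agents. This team sees the coordinates fixed by $F$, and takes the cards $z$ with
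$$\omega+\Phi(z)\in F.$$
For every $\omega$, surjectivity gives the team exactly as many cards as it has members. By disjointness, no card is taken twice. The remaining agents, at most $G/w$ of them, form a last team that sees all of $\omega$ and takes the remaining cards.

Each card goes to each team with probability proportional to the team's size. Each team distributes its cards uniformly, using a die of its own. This is a deal. By Lemma 4, a coordinate of $\omega$ is seen by at most $4G/w$ agents, and a team has at most $3G/w$ members.

Now write $u=GM+b$ with $0\le b<G$. Form $G$ squads of $M$ agents, and let the other $b$ agents see all dice. Split the cards into $M$ packs of size $G$ and a last pack of $b$ cards, padded with blanks to size $G$. Deal the packs to the squads independently, each squad acting as one agent of the protocol above.

A squad that gets a real card from the last pack keeps it with probability $\theta=GM/u$. In that case it discards a uniformly chosen one of its other $M$ cards. It thus keeps a given real card of the last pack with probability $\theta/G=M/u$, and any other given card with probability
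$$\frac1G\Bigl(1-\frac bG\cdot\frac\theta M\Bigr)=\frac Mu.$$

Each squad distributes its $M$ cards uniformly among its members. The other $b$ agents do the same with the $b$ cards that no squad kept. Every agent gets every card with probability $1/u$, and all audiences have size at most $4GM/w+b$. ∎

Let $H(u)$ be the least integer $t\geq 1$ such that every number of agents up to $u$ has a deal of audience size at most $t$. For large $u$, apply Lemma 5 with the largest $w$ such that $G=2^{1024w\log w}\le\sqrt u$. Then $w=\Theta(\log u/\log\log u)$. For bounded $u$, use one die seen by everyone. We obtain
$$H(u)=O\bigl(u\log\log(2u)/\log u\bigr)\qquad(u\ge2).\tag{3}$$
This already gives the protocol for the Platonia Dilemma: the holder of the first card submits.

### 6.3 Proof of Theorem 3

By (3), it suffices to prove $t(\nu)\le4H(100r)+4$. If $n\le100r$, deal $n$ cards labeled with the required actions.

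For $n>100r$ we split the agents into blocks of size $O(r)$. A block's fair share of an action need not be an integer, so neighboring blocks will share cards.

*Rounding.* Let $\delta_a$ be the $a$-th unit vector. For $v\in\mathbb R^m$ with integer sum, put $V_a=v_1+\dots+v_a$ and $V_0=0$, and define $\langle v\rangle_a=\lfloor V_a\rfloor-\lfloor V_{a-1}\rfloor$. This standard rounding preserves the sum and changes each coordinate by less than 1. Writing $\{\cdot\}$ for the fractional part, we have
$$v=\langle v\rangle+\sum_{a<m}\{V_a\}(\delta_a-\delta_{a+1}).\tag{4}$$

*Blocks.* Let $B=\lfloor n/(8r)\rfloor\ge12$ and $u=\lfloor n/(2B)\rfloor$. Then $3r\le u\le5r$ and $0\le n-2uB<2B$. Arrange the agents in $B$ blocks around a circle, where block $j$ consists of $u$ pairs and $e_j\in\{0,1,2\}$ extra agents. Set
$$y_j=\frac{2u+e_j}{n}\,\nu-e_j\delta_1,\qquad Y_j=y_1+\dots+y_j,\qquad Y_0=0.$$
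The vector $y_j$ has sum $2u$, and its coordinates are at least $6-2=4$. The vector $Y_B=\nu-(\sum_je_j)\delta_1$ is integral. Define
$$Z_j=\langle Y_{j-1}+y_j/2\rangle,\qquad \ell_j=Z_j-Y_{j-1},\qquad \rho_j=Y_j-Z_j.$$
Then $\ell_j+\rho_j=y_j$. Both $\ell_j$ and $\rho_j$ have sum $u$, and all their coordinates exceed 1. Taking indices cyclically, $\rho_j+\ell_{j+1}$ is integral: it equals $Z_{j+1}-Z_j$ for $j<B$, and $Y_B-Z_B+Z_1$ for $j=B$.

*Two-sided cards.* For the border between blocks $j$ and $j+1$, prepare $u$ cards with an action on each side. The action counts on the fronts are $\langle\rho_j\rangle$, and those on the backs are $\rho_j+\ell_{j+1}-\langle\rho_j\rangle$. All these counts are positive integers. So we can arrange that, for each $a<m$, one designated card has front $a+1$ and back $a$.

This card will be turned over with probability $\{\rho_{j,1}+\dots+\rho_{j,a}\}$. The other cards are never turned. By (4), the expected counts after turning are $\rho_j$ on the fronts and $\ell_{j+1}$ on the backs. The combined counts always equal $\rho_j+\ell_{j+1}$.

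*Play of the pairs.* Each pair tosses a fair coin to send one member to each of its block's two borders. At the border between blocks $j$ and $j+1$, the $i$-th pairs of the two blocks form a quartet. The $u$ quartets deal that border's cards, each quartet acting as one agent. A quartet decides with its own dice whether to turn its card. The member sent from block $j$ plays the front, and the member sent from block $j+1$ plays the back.

The total action counts are always $Y_B$. Each paired agent of block $j$ has action distribution $(\ell_j+\rho_j)/(2u)=y_j/(2u)$. Every audience has size at most $4H(u)$ and meets at most two blocks.

*Extra agents.* Add these one at a time. Suppose a block currently has $s$ agents, each with action distribution $q$. The newcomer sees every die that they see, and a fresh deal selects one of the $s+1$ agents uniformly. The selected agent plays action 1. If it is not the newcomer, the newcomer takes the action that the selected agent would otherwise have played.

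This adds $\delta_1$ to the total counts and gives all $s+1$ agents the distribution $(sq+\delta_1)/(s+1)$. At the end the total counts are $\nu$, and every agent of block $j$ has distribution
$$\frac{y_j+e_j\delta_1}{2u+e_j}=\frac\nu n.$$
Each audience gains at most four newcomers, so the audience size is at most $4H(2u+2)+4\le4H(100r)+4$.

For the last assertion of the theorem, take a welfare-maximizing type and use $r\le n$. ∎

## 7 Conclusions

Agents can divide roles fairly and without error even though almost none of them sees any given random number. The required audience size is determined, up to a doubly logarithmic factor, by the frequency of the rarest role. The result is asymptotic: our constants are large, and Choose-Winner remains preferable for small groups.

Three questions remain open.

1. Is the factor $\log\log r$ necessary? It comes from the same source as the logarithmic gap for zero-error evaluation in [1].
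2. Can the bound of Theorem 3 be attained by protocols whose symmetries act transitively on the agents?
3. Do audiences of size $o(n/\log n)$ limit the common payoff in the Platonia Dilemma to $(1/e+o(1))/n$? Lemma 1 does not settle this, because rare collisions of many agents cost little in that game. The difficulty resembles the one in Rudich's conjecture, proved in [7].
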